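# Jump activity under an unknown time change: adaptive minimax rates for balanced and skewed jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_s=X_{\mathcal T(s)}$, where $X$ is a Lévy process with a Brownian part and stable-like small jumps, and $\mathcal T$ is an independent time change with stationary, exponentially mixing increments. We estimate the Blumenthal–Getoor index $\gamma$ of $X$ from $n$ observations of $Y$ at a fixed step $\Delta$. All parameters range over known bounded sets.

Suppose first that the small jumps are balanced and that the Laplace exponent $\Lambda$ of $\mathcal T(\Delta)$ has a power expansion of index $\alpha$. Let $\chi_1,\chi_2$ be the remainder exponents of $X$ and $\Lambda$, and put $\kappa=2\chi_2+\gamma-2$. If $\kappa>0$, we attain the rate $(\log n)^{-\min\{\chi_1,\kappa\}/(2\alpha)}$ without knowing $\alpha,\chi_1,\chi_2$, provided that the constant term of the expansion is known or $2\alpha+\gamma$ stays away from 2. For $\alpha<1$ this rate is optimal, and $\gamma$ is not identifiable when $\kappa<0$.

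For skewed jumps the expansion of $\Lambda$ is unnecessary. If $\mathcal T(\Delta)$ is infinitely divisible, then under a growth condition on $\Lambda$ and a logarithmic moment condition we attain the rate $(\Lambda^{-1}(\log n))^{-\chi_1/2}$ without knowing $\Lambda$ or $\chi_1$. Observing the time change would not improve this rate.

**MSC subject classifications:** 60G51, 62M05, 62G20.

**Keywords and phrases:** Time-changed Lévy process, Blumenthal–Getoor index, adaptation, Bernstein function, minimax rate.

## 1. Introduction

A Lévy process run on an independent random clock is a standard model for prices with jumps and stochastic volatility. The activity of the small jumps of a Lévy process $X$ with Lévy measure $\nu$ is measured by the Blumenthal–Getoor index
$$\gamma=\inf\Big\{r>0:\int_{|x|\le1}|x|^r\nu(dx)<\infty\Big\}.$$
For its estimation from high-frequency data, see Aït-Sahalia and Jacod (2009), Bull (2016) and Mies (2020). For a Lévy process sampled at a fixed step, Belomestny (2010) obtained logarithmic minimax rates.

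At a fixed step, an unknown time change creates an identification problem, because the clock itself can produce jumps. See Belomestny (2011) and Example 2.2 of Belomestny and Trabs (2018). Belomestny and Panov (2013), cited below as BP, showed how $\gamma$ can still be estimated when $X$ has a Brownian part and the Laplace exponent of the clock behaves like $s^\alpha$. To our knowledge their results are the best available for this problem. Put
$$\kappa=2\chi_2+\gamma-2,\qquad \chi=\min\{\chi_1,\kappa\},$$
where $\chi_1,\chi_2$ are the remainder exponents defined in Section 2. The rates stated in their Theorems 4.3 and 4.6 are, at best,
$$(\log n)^{-\chi/(2\alpha^\circ)}\quad(\alpha\text{ known}),\qquad(\log n)^{-\min\{\chi,\,2(2-\gamma)\}/(2\alpha^\circ)}\quad(\alpha\text{ unknown}).$$
Here $\alpha^\circ$ is a prior upper bound on $\alpha$, and $\kappa>0$ is required. Their lower-bound construction keeps the clock fixed, so it accounts for $\chi_1$ but not for $\kappa$.

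We improve these results in three ways.

1. For balanced small jumps, which is the setting of BP, we obtain the rate $(\log n)^{-\chi/(2\alpha)}$ with $\alpha,\chi_1,\chi_2$ unknown (Theorem 4.1). The cap $2(2-\gamma)$ disappears and the true $\alpha$ replaces $\alpha^\circ$. If the constant term in the expansion of the clock is unknown, we exclude a neighbourhood of the line $2\alpha+\gamma=2$.
2. For skewed small jumps, the exponent $\kappa$ disappears as well (Theorem 4.2). Under a logarithmic moment condition, the clock may have any unknown infinitely divisible law whose Laplace exponent satisfies a growth condition. The rate is the one available to a statistician who observes the clock (Theorem 4.3).
3. For symmetric jumps and $\alpha<1$, the exponent $\kappa$ cannot be removed, and $\kappa<0$ destroys identifiability (Theorem 4.4).

Several ingredients come from earlier work. Reading $\gamma$ from high frequencies, and proving lower bounds by changing the exponent only at those frequencies, are ideas of Belomestny (2010) and BP. Neumann and Reiß (2009) use minimum distance fits of characteristic functions, and Duval and Kappus (2019) choose a cut-off by thresholding the empirical characteristic function. Asymmetry is used to remove an unknown nuisance law in the phase function method of Delaigle and Hall (2016). Belomestny and Panov (2018) estimate the drift of a normal variance-mean mixture without knowing the mixing law. Our elimination of exponentials is a form of Prony's method.

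Section 2 lists the assumptions and Section 3 gives the Abelian theorem. Section 4 contains the estimators and the bounds, which Section 5 compares with those of BP on two models. The proofs are in Section 6 and the appendix.

## 2. Setup

Fix a known constant $K\ge2$. Every assumption below becomes weaker as $K$ grows.

### 2.1. Lévy process X

Write $\mathbb Ee^{iuX_t}=e^{-tz(u)}$, and assume that the Brownian variance $\sigma^2$ is positive. Replacing $(X_t,\mathcal T)$ by $(X_{ct},\mathcal T/c)$ leaves $Y$ unchanged, so we normalise $\sigma^2=2$. Put
$$\omega_\gamma(u)=\frac{u^\gamma-u}{\gamma-1},\qquad\omega_1(u)=u\log u,$$
and, for $\theta=(\gamma,\lambda_1,\beta,\mu)$ and $\operatorname{Re}u>0$,
$$z_\theta(u)=u^2+\lambda_1u^\gamma+i\big(\mu u+\beta\,\omega_\gamma(u)\big).$$
A Brownian motion plus an independent stable process has an exponent of this form.

**(AL)** For some $\gamma\in[1/K,2-1/K]$, $\lambda_1\in[1/K,K]$, $|\beta|,|\mu|\le K$ and $\chi_1\in(0,\gamma]$,
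$$|z(u)-z_\theta(u)|\le Ku^{\gamma-\chi_1},\qquad u\ge1.$$

Then $\gamma$ is the index of $X$ (Blumenthal and Getoor, 1961). We call the jumps *balanced* if $\beta=0$, which is the assumption of BP, and *skewed* if $|\beta|\ge1/K$. For a stable Lévy density $c_\pm|x|^{-1-\gamma}$, the parameter $\beta$ is a nonzero multiple of $c_+-c_-$.

### 2.2. Time change

Let $\mathcal T$ be nondecreasing and right-continuous, with $\mathcal T(0)=0$. Put
$$T_k=\mathcal T(k\Delta)-\mathcal T((k-1)\Delta),\qquad\mathcal L(s)=\mathbb Ee^{-sT_1},\qquad\Lambda=-\log\mathcal L.$$
The next two assumptions are in force throughout.

**(AT1)** $\mathcal T$ and $X$ are independent.

**(AT2)** $(T_k)$ is strictly stationary, with strong mixing coefficients $\alpha_T(j)\le Ke^{-j/K}$.

We add one of the following two.

**(AT3)** For some $\alpha\in[1/K,1]$, $\lambda_2,A\in[1/K,K]$ and $\chi_2\in(0,1]$,
$$|\Lambda(s)-\lambda_2s^\alpha+\log A|\le Ks^{\alpha-\chi_2},\qquad s\ge1.$$

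**(AT4)** $T_1$ is infinitely divisible, $\Lambda(1)\in[1/K,K]$, and $\Lambda(Ks)\ge2\Lambda(s)$ for $s\ge1$.

Assumption (AT3) is a uniform version of the assumption of BP. They allow an extra factor $1+o(1)$ in $\mathcal L$. This factor is absorbed by the remainder when $\chi_2\le\alpha$; for $\chi_2>\alpha$ we omit it, as their Theorem 3.1 implicitly does. Values $\chi_2>1$ would not change $\chi$.

Under (AT4), $\Lambda$ belongs to the cone $\mathscr B$ of Bernstein functions
$$g(s)=bs+\int_0^\infty(1-e^{-st})\,\Pi(dt),\qquad b\ge0,\quad\int(1\wedge t)\,\Pi(dt)<\infty.$$
It need not be regularly varying.

Define the critical frequency $M_n$ by
$$\Lambda(M_n^2)=\log n.$$
Under either assumption, $c\sqrt{\log n}\le M_n\le(\log n)^C$ for large $n$. Under (AT3), $M_n$ is of order $(\log n)^{1/(2\alpha)}$.

### 2.3. Examples

Section 2.3 of BP verifies (AT3) for the tempered stable subordinator, with $\chi_2=1$, and for the integrated stationary CIR process, with $\alpha=1/2$ and any $\chi_2<1/2$. Both also satisfy (AT4) for large $K$. In the CIR case, $\Lambda$ is proportional to the constant $a$ in the drift $a-bx$, which gives infinite divisibility.

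## 3. The characteristic function of $Y_\Delta$

By (AT1), $\phi(u):=\mathbb Ee^{iuY_\Delta}=\mathcal L(z(u))$. Let $\mathcal U_n=\{k/n:0\le k\le n^2\}$. For $\xi=(\alpha,\gamma,\lambda_1,\lambda_2,A)$ put
$$F_\xi(u)=\lambda_2(u^2+\lambda_1u^\gamma)^\alpha-\log A.$$

**Theorem 3.1.** *(i) Assume (AL) with $\beta=0$, (AT3) and $\kappa>0$, and fix $h\in(0,1]$. There are constants $C,M_0$, depending only on $K$ and $h$, such that the following holds for $M_0\le M\le n/2$ and $\tau=M^{2\alpha+\gamma-2-\chi}$. We have*
$$\log|\phi(u)|+F_\xi(u)\le C\tau\qquad\text{for all }u\in[M,2M].$$
*Every subinterval of $[M,2M]$ of length $hM$ contains a point $u\in\mathcal U_n$ with*
$$\log|\phi(u)|+F_\xi(u)\ge-C\tau.$$

*(ii) Assume (AL) and (AT4). Then $\phi=e^{-\ell}$ with $\ell=\Lambda\circ z$, and*
$$|\ell(u)-\Lambda(z_\theta(u))|\le K\Lambda(u^2)u^{\gamma-2-\chi_1},\qquad u\ge1.$$
*Moreover, $\operatorname{Re}\ell(u)=(1+o(1))\Lambda(u^2)$ as $u\to\infty$, uniformly over these models.*

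**Remark 3.2.** We do not use Theorem 3.1 of BP, for two reasons. Its proof replaces $|\phi|$ by $\mathcal L(\operatorname{Re}z)$, which in general is only an upper bound. Its statement also omits the term of relative size $u^{2(\gamma-2)}$ in the expansion of $F_\xi$. For $\alpha<1$ and $\chi>2-\gamma$, this term exceeds the remainder stated there.

## 4. Estimation of the Blumenthal–Getoor index

### 4.1. Main idea

In the balanced case we fit all parameters of $F_\xi$ at once. The error of a preliminary estimate of $\alpha$ therefore never enters. We fit local maxima, because Theorem 3.1(i) bounds $|\phi|$ from below only at some points.

In the skewed case we use the fact that $\Lambda$ is real on the positive axis. Hence the analytic function $\Lambda\circ z_\theta$ is real along the curve $\{\operatorname{Im}z_\theta=0\}$ that runs close to that axis. This curve does not depend on $\Lambda$. If $\beta=\mu=0$, it is the axis itself and carries no information. If $\beta\ne0$, its shape determines $\gamma$. The curve is so close to the axis that analytic continuation to it costs only a constant factor.

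### 4.2. Estimation of the characteristic function

Put
$$\phi_n(u)=\frac1n\sum_{k=1}^ne^{iu(Y_{k\Delta}-Y_{(k-1)\Delta})},\qquad\hat M=\tfrac12\max\{u\in\mathcal U_n:|\phi_n(u)|\ge n^{-1/8}\}.$$
Below, a *minimiser* is a measurable choice whose criterion is within $1/n$ of the infimum. Such a choice can be made from a fixed countable family, since each criterion depends on the candidate only through its values on the finite grid. If $\hat M<1$ or a criterion is undefined, the estimator takes an arbitrary fixed value.

### 4.3. Balanced jumps

Consider the models that satisfy (AL) with $\beta=0$, (AT3) and $\kappa>0$. Let $\mathscr A$ consist of those with $|2\alpha+\gamma-2|\ge1/K$, and $\mathscr A'$ of those with $A=1$. Any other known value of $A$ is handled in the same way. The main theorems of BP assume $2\alpha+\gamma-2>0$.

Let $J=\lceil4K\rceil$ and $N=2J+3$. For $1\le i\le N$ put
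$$I_i=\big[2^{(2i-2)/(2N)}\hat M,\;2^{(2i-1)/(2N)}\hat M\big].$$
Let $\hat\xi=(\hat\alpha_n,\hat\gamma_n,\dots)$ be a minimiser of
$$D_n(\xi')=\max_{i\le N}\Big|\max_{u\in I_i\cap\mathcal U_n}\big(\log|\phi_n(u)|+F_{\xi'}(u)\big)\Big|.$$
Here $\xi'$ runs over the ranges in (AL) and (AT3), subject to $|2\alpha'+\gamma'-2|\ge1/K$ for the class $\mathscr A$, or to $A'=1$ for the class $\mathscr A'$.

**Theorem 4.1 (upper bound, balanced jumps).** *There are $C,n_0$, depending only on $K$, such that for $n\ge n_0$ and every model in $\mathscr A$ (respectively $\mathscr A'$),*
$$\mathbb P\Big\{|\hat\gamma_n-\gamma|>C(\log n)^{-\min\{\chi_1,\kappa\}/(2\alpha)}\Big\}\le e^{-n^{1/5}}.$$

### 4.4. Skewed jumps

Let $\mathscr S$ consist of the models that satisfy (AL) with $|\beta|\ge1/K$, (AT4) and the following condition.

**(AY)** $|1-\phi(u)|\le K/\log^2u$ for $0<u\le1/2$.

This holds for some $K$ whenever $\mathbb E\log^2(1+|Y_\Delta|)<\infty$. It is used only to follow the phase of $\phi_n$ along the grid. With $\operatorname{Log}$ the principal logarithm, define
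$$\ell_n(0)=0,\qquad\ell_n(u+1/n)=\ell_n(u)-\operatorname{Log}\frac{\phi_n(u+1/n)}{\phi_n(u)}.$$
Let $(\hat\theta,\hat g)$ be a minimiser of
$$\max_{u\in\mathcal U_n\cap[\hat M,2\hat M]}\big|\ell_n(u)-g(z_{\theta'}(u))\big|$$
over $g\in\mathscr B$ and over $\theta'$ in the ranges of (AL) with $|\beta'|\ge1/K$. For fixed $\theta'$ this is a convex problem in $g$. Let $\hat\gamma_n^{\,s}$ be the first coordinate of $\hat\theta$.

**Theorem 4.2 (upper bound, skewed jumps).** *There are $C,n_0$, depending only on $K$, such that for $n\ge n_0$ and every model in $\mathscr S$,*
$$\mathbb P\big\{|\hat\gamma_n^{\,s}-\gamma|>CM_n^{-\chi_1}\big\}\le e^{-n^{1/5}}.$$

### 4.5. Lower bounds

**Theorem 4.3 (perturbation of the jumps).** *Let $\mathcal T$ satisfy (AT3) or (AT4). Let $X^0$ be a Lévy process with $z=z_\theta$ on $(0,\infty)$, where $\theta$ is interior to the ranges in (AL). Assume either that $\beta=0$, or that $\gamma\ne1$ and $X^0$ has jumps of both signs. Fix $\chi_1\in(0,\gamma]$. Then there is $c>0$ such that for large $n$ there are Lévy processes $X^1=X^{1,n}$ with the following properties.*

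- *$X^1$ satisfies (AL) with this $\chi_1$ and with parameters $\theta_n\to\theta$, where $\beta_n=0$ if $\beta=0$. Its exponent equals that of $X^0$ on $[-1,1]$.*
- *Its index satisfies $\gamma_n-\gamma\ge cM_n^{-\chi_1}$.*
- *The total variation distance between the laws of $(\mathcal T,Y_\Delta,\dots,Y_{n\Delta})$ under $X^0$ and under $X^1$ tends to zero.*

**Theorem 4.4 (perturbation of the time change).** *Fix $\gamma\in(0,2)$, $\alpha\in(0,1)$ and $\chi_2\in(0,1]$, and let $K$ be large enough. The models below have symmetric $X$ and satisfy (AL) with $\chi_1=\gamma$. They satisfy (AT3) with the given $\alpha,\chi_2$ and with $A=\lambda_2=1$.*

*(i) If $\kappa>0$, then for large $n$ there are two such models, with indices $\gamma$ and $\gamma+\delta_n$, where $\delta_n$ is of exact order $(\log n)^{-\kappa/(2\alpha)}$. The total variation distance between their laws of $(Y_\Delta,\dots,Y_{n\Delta})$ is at most $1/n$.*

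*(ii) If $\kappa<0$, there are two such models with different indices and the same law of $Y$. Their time changes are subordinators, and they satisfy (AT4) and (AY).*

Part (ii) shows that skewness cannot be dropped from Theorem 4.2.

Call $r_n$ the *minimax rate* over a class if two conditions hold. Some estimator satisfies $\sup\mathbb P\{|\hat\gamma-\gamma|>Cr_n\}\to0$, and for some $c>0$,
$$\liminf_{n\to\infty}\,\inf_{\tilde\gamma}\,\sup\mathbb P\{|\tilde\gamma-\gamma|\ge cr_n\}\ge\tfrac12.$$

**Corollary 4.5.** *Let $K$ be large enough, depending on the quantities fixed below.*

*(i) Fix $\gamma_0\in(0,2)$, $\alpha\in(0,1)$, $\chi_1\in(0,\gamma_0]$ and $\chi_2\in(1-\gamma_0/2,1]$. Over the models in $\mathscr A'$ with these $\alpha,\chi_1,\chi_2$ and with $\gamma\ge\gamma_0$, the minimax rate is*
$$(\log n)^{-\min\{\chi_1,\,2\chi_2+\gamma_0-2\}/(2\alpha)}.$$
*The same holds for $\mathscr A$ if $2\alpha+\gamma_0\ne2$.*

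*(ii) Fix $\chi_1\in(0,2)$ and a time change that satisfies (AT4) and has $\mathbb ET_1^p<\infty$ for some $p>0$. Over the models in $\mathscr S$ with this $\chi_1$ and this time change, the minimax rate is $M_n^{-\chi_1}$, whether or not $\mathcal T$ is observed.*

**Remark 4.6.** These results identify rates, not exact constants. They do not cover $\sigma=0$ or the transition $\beta\to0$. One of the time changes in Theorem 4.4(i) need not be infinitely divisible, so that bound is not claimed for the subclass of subordinators.

## 5. Two examples

We compare the rates guaranteed by the theorems.

**A balanced model.** Let $X$ be a Brownian motion plus a symmetric stable process with $\gamma=1.8$. Let $\mathcal T$ be a tempered stable subordinator whose index $\alpha=1/2$ is unknown. Theorem 4.6 of BP gives at best $(\log n)^{-0.4}$. Theorem 4.1 gives $(\log n)^{-1.8}$.

**A skewed model.** The first model simulated in BP has a skewed stable part with $\gamma=1.2$ and an integrated CIR clock. Since $\beta\ne0$, it lies outside their assumption (AL). Their rate formula would in any case give an exponent below $0.2$, because $\chi_2<1/2$. Theorem 4.2 gives $(\log n)^{-1.2}$. For $\gamma\le1$ this clock has $\kappa<0$, yet Theorem 4.2 still gives $(\log n)^{-\gamma}$.

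## 6. Proofs

In Sections 6.1–6.4, constants and $o(1)$ terms are uniform over the models, and $M$ and $n$ are large. For $g\in\mathscr B$, the function $g(p)/p$ is nonincreasing on $(0,\infty)$. The integral representation and the inequality $x^ke^{-x}\le k!(1-e^{-x})$ give, for $p>0$, $q\in\mathbb R$ and $k=1,2$,
$$g(p)\le\operatorname{Re}g(p+iq)\le|g(p+iq)|\le g(p)\Big(1+\frac{|q|}p\Big),\qquad|g^{(k)}(p+iq)|\le\frac{k!\,g(p)}{p^k}.\tag{6.1}$$

### 6.1. Proof of Theorem 3.1

Write $z=a+ib$. Then $a(u)\ge u^2$ and $z(u)=u^2(1+o(1))$. Part (ii) follows from (6.1), since $|\Lambda'|\le\Lambda(u^2)/u^2$ on the half-plane $\{\operatorname{Re}s\ge u^2\}$.

For part (i), put $\varepsilon=M^{\gamma-2-\chi}$ and $\Lambda_0(s)=\lambda_2s^\alpha-\log A$. Then $\tau=M^{2\alpha}\varepsilon$ and
$$\max\{M^{-2},M^{-2\chi_2},M^{\gamma-2-\chi_1}\}\le\varepsilon\le M^{-1/K}.$$
Hence $\Lambda(s)=\Lambda_0(s)+O(\tau)$ for $s$ of order $M^2$. Also $\Lambda_0(a(u))=F_\xi(u)+O(\tau)$ on $[M,2M]$. The upper bound follows from $|\phi(u)|\le\mathcal L(a(u))$.

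For the lower bound, note that
$$\int(1\wedge x^2)\,\nu(dx)\le C\int_1^2a(u)\,du\le C.$$
Splitting the Lévy integral at $|x|=1$ therefore gives $|a(u+1/n)-a(u)|\le C$ for $0\le u\le n$.

Put $r=2KM^2\sqrt\varepsilon$. Then $r=o(M^2)$, and since $\beta=0$, we have $|b|\le 4r$ on $[M,2M]$. Let $u_0$ be the first grid point of the given subinterval, let $s_0=a(u_0)$, and put $R=4r$. Define
$$f(w)=\frac{\mathcal L(s_0+Rw)}{\mathcal L(s_0)}\,e^{\Lambda_0'(s_0)Rw},\qquad|w|\le20.$$
We have $f(0)=1$. By $|\mathcal L(s)|\le\mathcal L(\operatorname{Re}s)$ and Taylor's formula for $\Lambda_0$,
$$\log|f(w)|\le C\tau+CR^2M^{2\alpha-4}\le B:=C_1\tau.$$

As $u$ runs through the grid points of the subinterval, the real part of $w(u)=(z(u)-s_0)/R$ starts at 0 and ends above 1. Its steps are at most $C/R$. We have $R\ge M$ and $R/\tau\ge\varepsilon^{-1/2}$, so $C/R\le1/(2B+2)$. The points with $0\le\operatorname{Re}w(u)\le1$ satisfy $|w(u)|\le2$.

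Lemma A.1 now gives a grid point with $\log|f(w(u))|\ge-C\tau$. At this point,
$$\log|\phi(u)|\ge-\Lambda(s_0)-\Lambda_0'(s_0)(a(u)-s_0)-C\tau\ge-F_\xi(u)-C'\tau.\qquad\square$$

### 6.2. The random frequency

Let $\Omega_n=\{\max_{\mathcal U_n}|\phi_n-\phi|\le n^{-1/4}\}$.

**Lemma 6.1.** *For models in $\mathscr A\cup\mathscr A'\cup\mathscr S$ and $n\ge n_0$, we have $\mathbb P(\Omega_n^c)\le e^{-n^{1/5}}$. On $\Omega_n$,*
$$\Lambda(4\hat M^2)\le\tfrac18\log n+\log2,\qquad cM_n\le\hat M\le M_n.\tag{6.2}$$

*Proof.* Given $\mathcal T$, the increments of $Y$ are independent, and the law of the $k$th depends only on $T_k$. They are therefore stationary, with mixing coefficients at most $\alpha_T(j)$ (BP, Lemma D.1).

We use Theorem 1.3 of Bosq (1998). Let $S_n$ be a sum of $n$ centred real variables bounded by $b$, with strong mixing coefficients $\alpha(j)$. For integers $1\le q\le n/2$ and $x>0$,
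$$\mathbb P\{|S_n|>nx\}\le4e^{-x^2q/(8b^2)}+22(1+4b/x)^{1/2}\,q\,\alpha(\lfloor n/(2q)\rfloor).$$
Apply this to real and imaginary parts with $b=2$, $x=n^{-1/4}/2$ and $q=\lfloor n^{3/4}\rfloor$. A union bound gives $\mathbb P(\Omega_n^c)\le Cn^3e^{-cn^{1/4}}$.

On $\Omega_n$ we have $\tfrac12n^{-1/8}\le|\phi(2\hat M)|\le\mathcal L(4\hat M^2)$. This gives the first inequality in (6.2), and hence $\hat M\le M_n$.

By (AT3) or (AT4), $\Lambda(16c^2M_n^2)\le\frac1{10}\log n$ for a small $c$. By Theorem 3.1, some grid point $u\in[2cM_n,4cM_n]$ satisfies
$$-\log|\phi(u)|\le(1+o(1))\Lambda(u^2)\le\tfrac19\log n.$$
At this point $|\phi_n(u)|\ge n^{-1/8}$, so $\hat M\ge cM_n$. $\square$

In the next two subsections we work on $\Omega_n$ and write $M=\hat M$. Since $M\le(\log n)^C$, every fixed negative power of $n$ is $o(M^{-2})$.

### 6.3. Proof of Theorem 4.1

**1. The fitted and true curves are close at $N$ points.** By (6.2), on $[M,2M]$,
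$$F_\xi(u)+C\tau=(1+o(1))\Lambda(u^2)\le\tfrac17\log n.$$
Also $n^{-1/4+1/7}=o(\tau)$. Both bounds of Theorem 3.1(i) therefore hold on the grid with $\phi_n$ in place of $\phi$. Thus $D_n(\xi)\le C\tau$, and so $D_n(\hat\xi)\le C\tau$.

Put $H=F_{\hat\xi}-F_\xi$. At the point of $I_i$ that attains the inner maximum for $\xi$, we have $H\le2C\tau$. At the point that attains it for $\hat\xi$, we have $H\ge-2C\tau$. By continuity there are $v_i\in I_i$ with
$$|H(v_i)|\le2C\tau,\qquad i=1,\dots,N.\tag{6.3}$$
Since $\tau=o(M^{2\alpha})$, the ratio $M^{2\hat\alpha_n}/M^{2\alpha}$ is bounded above and below. In particular $\hat\alpha_n-\alpha=o(1)$.

**2. Reduction to exponential sums.** Since $J\ge4K$, the binomial series gives, for $t\in[0,1]$,
$$F_\xi(Me^t)=-\log A+\sum_{j=0}^Jc_je^{e_jt}+O(M^{-2}),$$
where
$$e_j=2\alpha-j(2-\gamma),\qquad c_j=\lambda_2\binom\alpha j\lambda_1^jM^{e_j}.$$
The same holds for $\hat\xi$, with $\hat e_j$ and $\hat c_j$. Let $G$ be the difference of the two truncated expansions. It is annihilated by $P(\partial_t)$, where
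$$P(x)=x\prod_{j=0}^J(x-e_j)(x-\hat e_j).$$
For $\mathscr A'$ the constant terms cancel, and we omit the factor $x$. In both cases $\deg P\le N$. By (6.3), $G=O(\tau)$ at $N$ uniformly separated points.

Put $Q_j(x)=P(x)/(x-e_j)$. The operator $Q_j(\partial_t)$ annihilates every term of $G$ except possibly $c_je^{e_jt}$. Lemma A.2 yields
$$|c_j|\,|Q_j(e_j)|\le C\tau.\tag{6.4}$$
The same inequality holds with the roles of $\xi$ and $\hat\xi$ exchanged.

**3. Conclusion.** Take $j=0$. Every root of $Q_0$ other than $\hat e_0$ is at distance at least $1/(2K)$ from $e_0$. Hence
$$|\hat\alpha_n-\alpha|\le C\tau M^{-2\alpha}\le CM^{-\chi}.$$

Next take $j=1$, and suppose first that $\gamma\ge\hat\gamma_n$. For $k\ge2$,
$$e_1-\hat e_k=k(2-\hat\gamma_n)-(2-\gamma)+o(1)\ge1/(2K).$$
The roots $\hat e_0$ and $e_k$ with $k\ne1$ are also at distance at least $1/(2K)$ from $e_1$. So is the root 0 when it is present, by the definition of $\mathscr A$. Since $c_1\ge cM^{2\alpha+\gamma-2}$, (6.4) gives $|e_1-\hat e_1|\le CM^{-\chi}$.

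If $\hat\gamma_n>\gamma$, use the exchanged form of (6.4) and the bound $\hat c_1\ge cM^{2\alpha+\gamma-2}$. The conclusion is the same.

Finally $|\hat\gamma_n-\gamma|\le|e_1-\hat e_1|+2|\hat\alpha_n-\alpha|\le CM^{-\chi}$. Lemma 6.1 completes the proof. $\square$

### 6.4. Proof of Theorem 4.2

Put $L=\Lambda(M^2)$, $\varepsilon=M^{\gamma-2-\chi_1}$ and $\epsilon_0=M^{-1/K}\log M$. Then $L\ge1/K$ and $\varepsilon\ge M^{-2}$. We write $\hat\gamma$ for $\hat\gamma_n^{\,s}$.

**1. The phase is followed correctly.** The variable $Y_\Delta$ is infinitely divisible with exponent $\ell$, by subordination (Sato, 1999, Theorem 30.1). The Lévy–Khintchine formula and the Cauchy–Schwarz inequality give
$$|\ell(u+h)-\ell(u)-\ell(h)|\le2\sqrt{\operatorname{Re}\ell(u)\operatorname{Re}\ell(h)}.\tag{6.5}$$
In particular the even function $\sqrt{\operatorname{Re}\ell}$ is subadditive. Theorem 3.1(ii) bounds it on an interval $[u_0,2u_0]$, hence also on $[0,u_0]$. Together with (6.2), this gives $\operatorname{Re}\ell\le\frac17\log n$ on $[0,2M]$. So $|\phi_n/\phi-1|\le n^{-1/10}$ at the grid points of this interval.

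By (AY), $|\ell(1/n)|\le C/\log^2n$. By (6.5), the grid increments of $\ell$ on $[0,2M]$ are therefore $o(1)$. Induction along the grid gives $\ell_n=\ell-\operatorname{Log}(\phi_n/\phi)$, and hence $|\ell_n-\ell|\le2n^{-1/10}$.

**2. Analytic continuation.** Put $G=\Lambda\circ z_\theta-\hat g\circ z_{\hat\theta}$. By Step 1 and Theorem 3.1(ii), the criterion at $(\theta,\Lambda)$ is at most $CL\varepsilon$. Hence $|G|\le CL\varepsilon$ at the grid points of $[M,2M]$. At any one of them, (6.1) gives
$$\hat g(M^2)\le\operatorname{Re}\hat g(z_{\hat\theta}(u))\le CL.$$

On the disc $|u-3M/2|\le3M/4$ we have $|\arg u|\le\pi/6$. There both $z_\theta(u)$ and $z_{\hat\theta}(u)$ equal $u^2(1+o(1))$, so their real parts and moduli are of order $M^2$. Thus $G$ is holomorphic on this disc, and $|G|\le CL$ by (6.1). Cauchy's estimate for $G'$ extends the bound $|G|\le CL\varepsilon$ to all of $[M,2M]$.

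Apply the two-constants theorem (Ransford, 1995) in the two half-discs with diameter $[M,2M]$. It gives $|G(w)|\le CL\varepsilon^{1-m(w)}$, where $m(w)$ is the harmonic measure of the semicircle. For $|w-3M/2|\le M/4$ we have $m(w)\le C|\operatorname{Im}w|/M$. Since $\epsilon_0\log(1/\varepsilon)\to0$,
$$|G(w)|\le CL\varepsilon\qquad\text{if }|w-3M/2|\le M/4\text{ and }\operatorname{Im}w=O(\epsilon_0M).\tag{6.6}$$

**3. The curve on which $z_\theta$ is real.** For $u\in I:=[11M/8,13M/8]$, define $p=(p_1,p_2,p_3)$ by
$$p_1=\lambda_1u^{\gamma-2},\qquad p_2=\beta u^{\gamma-2},\qquad p_3=u^{-2}\big(\mu u+\beta\omega_\gamma(u)\big).$$
Then $|p|\le C\epsilon_0$. The identity $\omega_\gamma(uw)=u^\gamma\omega_\gamma(w)+w\,\omega_\gamma(u)$ gives, for real $v$,
$$u^{-2}\operatorname{Im}z_\theta(u(1+iv))=2v+p_1\operatorname{Im}(1+iv)^\gamma+p_2\operatorname{Re}\omega_\gamma(1+iv)+p_3.\tag{6.7}$$
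The right side is real-analytic in $(v,p,\gamma)$, and its $v$-derivative is $2+O(|p|)$. By the implicit function theorem it has a unique small zero $v(u)$, with
$$v(u)=-\tfrac12p_3+\sum_{2\le|k|\le J}a_k(\gamma)\,p^k+O(M^{-2}).\tag{6.8}$$
Here $k$ is a multi-index and the coefficients are uniformly bounded. Define $\hat v(u)$ in the same way from $\hat\theta$.

**4. The true and fitted curves are close.** Let $w=u(1+i\hat v(u))$. Then $z_{\hat\theta}(w)$ is positive, so $\hat g(z_{\hat\theta}(w))$ is real. By (6.6), $|\operatorname{Im}\Lambda(z_\theta(w))|\le CL\varepsilon$.

Write $z_\theta(w)=s+iq$, where $M^2\le s\le CM^2$ and $q=o(M^2)$. Concavity and (AT4) give
$$\Lambda'(s)\ge\frac{\Lambda(Ks)-\Lambda(s)}{(K-1)s}\ge\frac{\Lambda(s)}{Ks}.$$
By (6.1),
$$|\operatorname{Im}\Lambda(s+iq)|\ge|q|\Lambda'(s)-q^2\Lambda(s)/s^2\ge cL|q|/M^2.$$
Hence $|q|\le CM^2\varepsilon$. By (6.7),
$$|v(u)-\hat v(u)|\le C\varepsilon,\qquad u\in I.\tag{6.9}$$

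**5. The curve determines $\gamma$.** Put $u=Me^t$, $\rho=2-\gamma$ and $\hat\rho=2-\hat\gamma$. Then
$$(\partial_t+\rho)p_1=(\partial_t+\rho)p_2=0,\qquad(\partial_t+1)p_3=p_2.$$
If $\rho\ne1$, a monomial $p^k$ of degree $d$ is a linear combination of the functions $e^{-(j\rho+d-j)t}$, $0\le j\le d$. If $\rho=1$, it is $e^{-dt}$ times a polynomial of degree at most $d$. In both cases the sum over $k$ in (6.8) is annihilated by $Q_\rho(\partial_t)$, where
$$Q_\rho(x)=\prod_{d=2}^J\prod_{j=0}^d(x+j\rho+d-j).$$
Every root of $Q_\rho$ is at most $-2\min\{\rho,1\}\le-\rho-1/K$.

Let $V$ be the difference of the truncated expansions (6.8) of $v$ and $\hat v$. By (6.9), $V=O(\varepsilon)$ on a fixed $t$-interval. It is annihilated by $P(\partial_t)$, where
$$P(x)=(x+1)(x+\rho)(x+\hat\rho)\,Q_\rho(x)\,Q_{\hat\rho}(x).$$

Suppose that $\rho\le\hat\rho$, and put $Q(x)=P(x)/(x+\rho)$. The operator $Q(\partial_t)$ annihilates every term of $V$ except possibly $-p_3/2$. Hence
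$$Q(\partial_t)V(0)=-\tfrac12(\hat\rho-\rho)\,Q_\rho(-\rho)\,Q_{\hat\rho}(-\rho)\,\beta M^{-\rho}.$$
The factors $Q_\rho(-\rho)$, $Q_{\hat\rho}(-\rho)$ and $\beta$ are bounded away from zero. By Lemma A.2, the left side is $O(\varepsilon)$. Therefore
$$|\hat\gamma-\gamma|\le C\varepsilon M^\rho=CM^{-\chi_1}.$$
If $\hat\rho<\rho$, exchange $\theta$ and $\hat\theta$. This gives the bound $C\varepsilon M^{\hat\rho}$, which is smaller. Lemma 6.1 completes the proof. $\square$

### 6.5. Proof of Theorem 4.3

From now on, constants may depend on the fixed parameters. Define $M$ by $\Lambda(M^2/2)=2\log n$, so that $M\to\infty$ and $M\le CM_n$. Put $\delta=c_0M^{-\chi_1}$, with $c_0$ small.

**1. The alternative.** Functions given on $(0,\infty)$ are extended to $\mathbb R$ by conjugate symmetry. Write the exponent of $X^0$ as
$$z_0(u)=u^2+\zeta u^\gamma+i\mu_0u,\qquad u>0,$$
where $\zeta\in\mathbb C$ is real if $\beta=0$. Put $d(v)=\zeta(v^{\gamma+\delta}-v^\gamma)$. Let $\Upsilon$ be a smooth even function with values in $[0,1]$, equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$. Define
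$$\tilde z(u)=z_0(u)+M^\gamma d(u/M),\qquad z_1(u)=z_0(u)+M^\gamma(\Upsilon d)(u/M).$$
Then $\tilde z=z_{\theta_n}$ with $\gamma_n=\gamma+\delta$. Since $M^{-\delta}\to1$, we have $\theta_n\to\theta$.

The functions $z_1$ and $\tilde z$ agree for $u\ge2M$. For $1\le u\le2M$,
$$|z_1(u)-\tilde z(u)|\le C\delta u^\gamma\big(1+\log(2M/u)\big)\le Cc_0u^{\gamma-\chi_1}.$$
So (AL) holds if $c_0$ is small.

**2. The function $z_1$ is a Lévy exponent.** Let $\nu_0$ and $\tilde\nu$ be the stable Lévy densities corresponding to $\zeta v^\gamma$ and $\zeta v^{\gamma+\delta}$. By the assumption on $X^0$ and continuity in $\delta$, their coefficients on both half-lines are bounded away from zero.

Define the real function $k(x)=(2\pi)^{-1}\int e^{-ivx}((1-\Upsilon)d)(v)\,dv$. Then $|k|\le C\delta$.

Away from the origin, the distributional inverse Fourier transform of $d$ equals $\nu_0-\tilde\nu$. That of $\Upsilon d$ is $O(\delta x^{-4})$, because $\|(\Upsilon d)^{(4)}\|_1\le C\delta$. Thus
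$$\tilde\nu(x)+k(x)=\nu_0(x)+O(\delta x^{-4}).$$
This shows that $\tilde\nu+k>0$ for $|x|>1$. For $|x|\le1$, positivity follows from $|k|\le C\delta$. The display also shows that $k$ is integrable, so $\int k=d(0)=0$. Consequently
$$z_1(u)=\tilde z(u)+M^\gamma\int(1-e^{iux/M})\,k(x)\,dx$$
is a Lévy exponent, with Lévy density $M^{1+\gamma}(\tilde\nu+k)(Mx)$.

**3. Total variation.** Put $\Gamma=z_0-z_1$. It vanishes on $[-M,M]$ and satisfies $|\Gamma(u)|\le Cu^2$ and $|\Gamma'(u)|\le C|u|$. For $t>0$,
$$e^{-tz_1}-e^{-tz_0}=te^{-tu^2}\Gamma(u)\int_0^1e^{-t[r(z_1-u^2)+(1-r)(z_0-u^2)]}\,dr.$$
The integral is a characteristic function. Hence the total variation distance between the laws of $X^0_t$ and $X^1_t$ is at most the $L^1$ norm of the inverse Fourier transform of $te^{-tu^2}\Gamma(u)$.

By scaling, this norm equals the corresponding norm for $f(v)=te^{-v^2}\Gamma(v/\sqrt t)$. By the Cauchy–Schwarz inequality and Plancherel's theorem, it is at most
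$$C(\|f\|_2+\|f'\|_2)\le Ce^{-tM^2/2}.$$
Here we used $|f|+|f'|\le C(1+|v|)^3e^{-v^2}\mathbf 1_{\{|v|\ge M\sqrt t\}}$.

Given $\mathcal T$, the increments of $Y$ are independent. So the distance between the two joint laws is at most $Cn\mathcal L(M^2/2)=C/n$. $\square$

### 6.6. Proof of Theorem 4.4

Put $\rho=2-\gamma$, and fix $0<\eta<\frac12\min\{\gamma,\rho,|\kappa|\}$. For part (i), let $M$ be large and $\delta=M^{-\kappa}$. For part (ii), let $M=1$ and let $\delta>0$ be small. In both cases $\delta\le\eta$, and $\delta M^{2\eta}$ is as small as we wish.

**1. The Lévy processes.** With $\lambda=1/30$, put
$$g_0(s)=s+\lambda\big((1+s)^{\gamma/2}-1\big),\qquad g_1(s)=s+\lambda M^{-\delta}\big((1+s)^{(\gamma+\delta)/2}-1\big).$$
These are Bernstein functions, so $z_j(u)=g_j(u^2)$ are exponents of symmetric Lévy processes $X^j$. They satisfy (AL) with indices $\gamma$ and $\gamma+\delta$, and with remainders bounded by $\lambda$.

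**2. The function $g_0\circ g_1^{-1}$.** On the sector $|\arg w|\le5\pi/6$ we have $|1+w|\ge\max\{1/2,(1+|w|)/4\}$. Hence $|g_1'-1|\le2\lambda$ and $|g_1(w)-w|\le2\lambda|w|$ there.

Let $\Sigma=\{s\ne0:|\arg s|\le3\pi/4\}$. For $s$ in a slightly larger open sector, the map $w\mapsto s-(g_1(w)-w)$ is a contraction of the disc $|w-s|\le|s|/10$ into itself. Its fixed point $w(s)$ is a holomorphic continuation of $g_1^{-1}$. Write
$$g_0(w(s))=s(1+\epsilon(s)),\qquad\epsilon(s)=\frac{(g_0-g_1)(w(s))}s.$$
With $y=(1+w)/M^2$,
$$|(g_0-g_1)'(w)|=\tfrac\lambda2|1+w|^{-\rho/2}\,\big|\gamma-(\gamma+\delta)y^{\delta/2}\big|\le C\delta|1+w|^{-\rho/2}\big(|y|^{-\eta}+|y|^\eta\big).$$
Integrate along $[0,w(s)]$, using $0<\rho/2\pm\eta<1$. With $x=1+|s|$, this gives
$$|\epsilon(s)|\le C\delta x^{-\rho/2}\Big[\Big(\frac x{M^2}\Big)^{-\eta}+\Big(\frac x{M^2}\Big)^\eta\Big]\le C\delta M^{2\eta},\qquad s\in\Sigma.\tag{6.10}$$
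Put $\Lambda^*(s)=s^\alpha(1+\epsilon(s))^\alpha$. Since $\chi_2=(\rho+\kappa)/2$, the first inequality in (6.10) yields
$$|\Lambda^*(s)-s^\alpha|\le Cs^{\alpha-\chi_2}.\tag{6.11}$$
This holds for $1\le s\le M^2$ in case (i), and for all $s\ge1$ in case (ii).

**3. The function $\Lambda^*$ is a Bernstein function.** Let $E(s)=\Lambda^*(s)-s^\alpha$, and orient $\partial\Sigma$ upwards. Define
$$\varpi(t)=-\frac1{2\pi i}\int_{\partial\Sigma}e^{wt}E(w)\,dw,\qquad t>0.$$
This function is real, and $|\varpi(t)|\le C\delta M^{2\eta}t^{-1-\alpha}$ by (6.10). Since $0<\alpha<1$, Fubini's theorem and Cauchy's formula give, for $s>0$,
$$\int_0^\infty(1-e^{-st})\varpi(t)\,dt=-\frac1{2\pi i}\int_{\partial\Sigma}\frac{sE(w)}{w(w-s)}\,dw=E(s).$$
The Lévy density of $s^\alpha$ is $\pi_0(t)=\alpha t^{-1-\alpha}/\Gamma(1-\alpha)$, and we may assume $|\varpi|\le\pi_0/2$. So $\Lambda^*\in\mathscr B$, with Lévy density $\pi_0+\varpi$, and $\frac12s^\alpha\le\Lambda^*(s)\le\frac32s^\alpha$.

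By construction, $\Lambda^*(z_1(u))=z_0(u)^\alpha$. Run $X^0$ on the subordinator with exponent $s^\alpha/\Delta$, and $X^1$ on the subordinator with exponent $\Lambda^*/\Delta$. The two resulting processes have the same law. Assumptions (AT4) and (AY) hold for large $K$. With (6.11), this proves part (ii).

**4. Restoring (AT3) beyond $M^2$.** In case (i), we alter the second time change on an event of small probability. Let $S,S_+,S_-$ be independent, nonnegative, infinitely divisible variables without drift. Their Lévy densities are $\pi_0-\varpi_-$, $\varpi_+$ and $\varpi_-$, where $\varpi_\pm$ are the positive and negative parts of $\varpi$.

Then $S+S_-$ has Laplace exponent $s^\alpha$, and $S+S_+$ has Laplace exponent $\Lambda^*$. The Laplace exponent of $S$ lies between $s^\alpha/2$ and $s^\alpha$. With $t_0=3M^{2\alpha-2}$, put
$$T=S+S_+\mathbf 1_{\{S>t_0\}}+S_-\mathbf 1_{\{S\le t_0\}}.$$
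By independence,
$$\mathbb Ee^{-sT}=q(s)\,e^{-\Lambda^*(s)}+(1-q(s))\,e^{-s^\alpha},\qquad q(s)=\frac{\mathbb E[e^{-sS};S>t_0]}{\mathbb Ee^{-sS}}\in[0,1].$$

For $1\le s\le M^2$, the bound in (AT3) follows from (6.11). For $s\ge M^2$ we have $st_0\ge3s^\alpha$, so $q(s)\le e^{-2s^\alpha}$. It follows that $|e^{s^\alpha}\mathbb Ee^{-sT}-1|\le e^{-s^\alpha}$, and the bound in (AT3) holds there too.

Let the second time change have independent increments distributed as $T$, interpolated linearly between observation times. Choose a constant $c_1>0$ so small that $c_2:=c_1^\alpha/2-3c_1>0$. This is possible because $\alpha<1$. Markov's inequality at $s=c_1M^2$ gives
$$\mathbb P\{T\ne S+S_+\}\le\mathbb P\{S\le t_0\}\le e^{st_0-s^\alpha/2}=e^{-c_2M^{2\alpha}}.$$
Take $M^{2\alpha}=(2/c_2)\log n$. Replacing the $n$ increments $S+S_+$ by $T$ then changes the law of the observations by at most $1/n$ in total variation. Before this replacement the two models had the same law, by Step 3. Since $\delta=M^{-\kappa}$, part (i) follows. $\square$

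### 6.7. Proof of Corollary 4.5

The upper bounds are Theorems 4.1 and 4.2; note that $\kappa$ increases with $\gamma$.

For the lower bounds, suppose that two models have indices $\delta$ apart and total variation distance $o(1)$. Then under one of them, any estimator errs by at least $\delta/2$ with probability at least $1/2-o(1)$.

For part (i), apply this to the pairs from Theorems 4.3 and 4.4(i) at $\gamma=\gamma_0$. In Theorem 4.3, take $\beta=0$ and an $\alpha$-stable subordinator.

For part (ii), use Theorem 4.3 with a skewed, two-sided stable part of index $\gamma\ge\chi_1$, $\gamma\ne1$. Assumption (AY) holds for $X^0$, because $|1-\phi(u)|\le\mathbb E\min\{2,T_1|z(u)|\}\le C|z(u)|^{p\wedge1}$. It holds for $X^1$ because the two exponents agree on $[-1,1]$. $\square$

## Appendix A: Two auxiliary lemmas

Both lemmas are variants of classical facts.

**Lemma A.1.** *Let $f$ be holomorphic near $\{|w|\le20\}$, with $f(0)=1$ and $|f|\le e^B$ on this disc, where $B>0$. Let $W\subset\{|w|\le2\}$ be finite. Suppose that every closed subinterval of $[0,1]$ of length $1/(2B+2)$ contains the real part of a point of $W$. Then $\max_W\log|f|\ge-CB$, with an absolute constant $C$.*

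*Proof.* If $B\le1$, the Schwarz–Pick lemma applied to $e^{-B}f$ gives, for $|w|\le2$,
$$|f(w)|\ge\frac{1-e^B/10}{1-e^{-B}/10}\ge1-B/2\ge e^{-B}.$$

If $B>1$, put $m=\lceil B\rceil$. For $1\le j\le m$, choose $w_j\in W$ with real part in $[\frac{2j-2}{2m},\frac{2j-1}{2m}]$. Then $|w_j-w_k|\ge|j-k|/(2m)$.

Let $p$ be the polynomial of degree less than $m$ that interpolates $f$ at these points. Hermite's remainder formula on $|w|=20$ gives $|1-p(0)|\le e^B9^{-m}\le1/2$. The Lagrange basis polynomials $L_j$ satisfy
$$\sum_j|L_j(0)|\le\sum_j\frac{(4m)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m.$$
Hence $\max_j|f(w_j)|\ge\frac12(8e)^{-m}\ge e^{-CB}$. $\square$

**Lemma A.2.** *Let $P$ and $Q$ be monic polynomials with all roots in $[-R,R]$ and $\deg Q<\deg P=m$. Let $t_1,\dots,t_m\in[0,1]$ be at mutual distances at least $h$. Then every real solution of $P(\partial_t)G=0$ satisfies*
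$$|Q(\partial_t)G(0)|\le C(m,R,h)\max_i|G(t_i)|.$$

*Proof.* We have $(\partial_t-x)G=e^{xt}\partial_t(e^{-xt}G)$. By Rolle's theorem and induction on $m$, a nonzero solution therefore has at most $m-1$ real zeros. So the linear map $(G^{(k)}(0))_{k<m}\mapsto(G(t_i))_{i\le m}$ is invertible. It depends continuously on the roots of $P$ and on the points $t_i$, which range over a compact set. Its inverse is thus uniformly bounded, and so are the coefficients of $Q$. $\square$

## References

Aït-Sahalia, Y. and Jacod, J. (2009). Estimating the degree of activity of jumps in high frequency data. *Ann. Statist.* **37** 2202–2244.

Belomestny, D. (2010). Spectral estimation of the fractional order of a Lévy process. *Ann. Statist.* **38** 317–351.

Belomestny, D. (2011). Statistical inference for time-changed Lévy processes via composite characteristic function estimation. *Ann. Statist.* **39** 2205–2242.

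Belomestny, D. and Panov, V. (2013). Estimation of the activity of jumps in time-changed Lévy models. *Electron. J. Stat.* **7** 2970–3003.

Belomestny, D. and Panov, V. (2018). Semiparametric estimation in the normal variance-mean mixture model. *Statistics* **52**. arXiv:1705.07578.

Belomestny, D. and Trabs, M. (2018). Low-rank diffusion matrix estimation for high-dimensional time-changed Lévy processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **54**. arXiv:1510.04638.

Blumenthal, R. M. and Getoor, R. K. (1961). Sample functions of stochastic processes with stationary independent increments. *J. Math. Mech.* **10** 493–516.

Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes*, 2nd ed. Springer.

Bull, A. D. (2016). Near-optimal estimation of jump activity in semimartingales. *Ann. Statist.* **44** 58–86.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. Ser. B* **78** 231–252.

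Duval, C. and Kappus, J. (2019). Adaptive procedure for Fourier estimators: application to deconvolution and decompounding. *Electron. J. Stat.* **13**.

Mies, F. (2020). Rate-optimal estimation of the Blumenthal–Getoor index of a Lévy process. *Electron. J. Stat.* **14**. arXiv:1906.08062.

Neumann, M. H. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* **15** 223–248.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
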